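# Gimbal Lock in Adaptive Passivity-Based Pose Tracking: An Exact Criterion for Almost-Global Convergence with Euler Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the passivity-based pose tracking controller of Cheah, Hayes, and Caverly reaches gimbal lock if it is implemented with 3-2-1 Euler angles. The plant is rigid, the commanded wrench is realized exactly, and the desired attitude stays away from the singularity. The feedback is a strictly positive real filter plus a positive semidefinite feedthrough. Tracking is achieved from almost every initial state of the plant and controller if and only if the roll and yaw channels have no feedthrough and one explicit scalar is nonnegative at the singularity. Otherwise, at some initial time, an open set of states reaches gimbal lock in finite time, although the singular attitudes have codimension two. For a rigid-body payload and a scalar error gain, the usual gradient update law always violates the criterion. If the feedthrough condition and a bound on the desired pitch hold, one passivity-based update law can satisfy the criterion for all inertias with principal moments in $(j_1,j_2)$ exactly when $j_2/j_1\le 3+2\sqrt2$.

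## I. INTRODUCTION

Pose controllers for cable-driven parallel robots (CDPRs) are usually written in Euler angles. The controller of Cheah, Hayes, and Caverly [1], which builds on [2]–[4], accepts Euler angles and several other attitude parameterizations. It maps coordinate rates to velocities through a matrix $P$, and its convergence proof takes $P^{-1}$ to be bounded. The input-output analysis in [1] admits either an input-strictly passive feedback controller, such as a derivative gain, or a strictly proper, strictly positive real (SPR) one, such as a low-pass filter.

This paper asks whether the closed loop ever reaches the attitudes at which $P$ is singular. For Euler angles these attitudes form two circles in $SO(3)$, so a generic curve misses them. Closed-loop trajectories need not be generic, because the control torque is itself singular there.

Surveys of attitude control treat Euler-angle designs as valid only away from the singularity [5], [6]. Almost-global tracking is obtained by working directly on the group [7], and singular configurations of manipulators are avoided by adding barrier constraints [8], [9]. To the author's knowledge, it has not been determined when an Euler-angle law of the type in [1] reaches gimbal lock from a set of positive measure.

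The contributions, for the rigid model and controller class of Sections II and III, are as follows.

1. A necessary and sufficient condition is given for almost-global tracking (Theorem 4). It separates the two controller types admitted in [1]. Any roll or yaw feedthrough steers an open set of states exactly into gimbal lock, while a low-pass filter can make that event have measure zero.
2. Adaptation is shown to be a separate cause of gimbal lock, and one that can demand unbounded torque (Theorem 3). Gimbal lock occurs from an open set of payload states even with the gains and initial inertia estimate used in [1] (Theorem 5).
3. Update laws that restore almost-global tracking of a rigid-body payload are constructed. The largest admissible ratio of prior inertia bounds is shown to be $3+2\sqrt2$ (Corollary 2).

Several tools are borrowed. The volume estimate follows the arguments of Saari [10] and Aizenman [11] for collisions and small sets, and is related to density functions [12]. The time rescaling is in the manner of McGehee [13], and is combined with the Lyapunov–Malkin argument [14]. The constrained update laws are of the mirror type in [15], [16]. The constant $3+2\sqrt2$ is the classical threshold for positivity of symmetrized matrix products [17].

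Section II describes the model, Section III contains the analysis, and Section IV applies it to the example in [1].

## II. PRELIMINARIES

### A. Notation and Known Results

The identity matrix is $\mathbf 1$, and $a^\times b=a\times b$. For a vector field $G$ and a function $F$, the derivative of $F$ along $G$ is written $GF$. The letter $K$ denotes positive constants that may change from line to line.

Barbalat's lemma is used in two forms. A square-integrable signal with bounded derivative tends to zero, and a convergent signal with bounded second derivative has a derivative that tends to zero.

The Kantorovich inequality [18] is used in the following form. If $J=J^{\mathsf T}>0$ has condition number $k$, then the largest angle between a vector $e$ and $Je$ is
$$\arccos\frac{2\sqrt k}{k+1},\tag{1}$$
and it is attained in the plane of two extreme eigenvectors. This angle is at most $\pi/4$ exactly when $k\le3+2\sqrt2$.

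### B. CDPR Kinematics and Dynamics

The pose is $p=(r,\phi,\theta,\psi)$, where $r\in\mathbb R^3$ is the position and $\phi,\theta,\psi$ are roll, pitch, and yaw. As in [1], roll and yaw are unconstrained real numbers. The velocity is $\nu=(\dot r,\omega)=P(p)\dot p$. Set
$$h=\cos\theta,\qquad e_1=(1,0,0),\qquad e_2=(0,\cos\phi,-\sin\phi),\qquad e=(0,\sin\phi,\cos\phi).$$
These vectors form a right-handed orthonormal frame, with $\partial_\phi e_2=-e$ and $\partial_\phi e=e_2$. The kinematics are
$$\omega=(\dot\phi-\dot\psi\sin\theta)e_1+\dot\theta e_2+h\dot\psi e .$$
Gimbal lock is the condition $h=0$.

The frame vectors are also regarded as vectors in $\mathbb R^6$ with zero translational part. Let $i_\phi,i_\theta,i_\psi\in\mathbb R^6$ be the coordinate vectors of the three angles. Then
$$P^{-1}=R+\frac{ne^{\mathsf T}}h,\qquad n=\sin\theta\,i_\phi+i_\psi,\qquad R=\operatorname{diag}(\mathbf 1,0)+i_\phi e_1^{\mathsf T}+i_\theta e_2^{\mathsf T}.\tag{2}$$
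Also, $Pn=he$ and $e^{\mathsf T}P=hi_\psi^{\mathsf T}$.

The dynamics are
$$M(p)\dot\nu+D(p,\nu)\nu+g(p)=f.\tag{3}$$
The terms $M,D,g$ are smooth for all $(p,\nu)$ and linear in a constant parameter vector $a$. The matrix $M$ is symmetric and uniformly positive definite, and $\dot M-2D$ is skew-symmetric. The force distribution is assumed to realize the wrench $f$ exactly, so tension limits are not modeled.

The main case is the *payload model*
$$M=\operatorname{diag}(m_p\mathbf 1,I_p),\qquad D=\operatorname{diag}\big(0,-(I_p\omega)^\times\big),$$
with $g$ the weight and $a=(m_p,I_{11},I_{22},I_{33},I_{12},I_{13},I_{23})$. The feedforward term in [1] is written with $\omega^\times I_p$ in place of $-(I_p\omega)^\times$. Both give the same plant, but only the latter is skew-symmetric in general, as the energy argument requires.

The desired pose $p_d(t)$ is smooth, with $p_d,\dot p_d,\ddot p_d$ bounded and $\sup_t|\theta_d|<\pi/2$.

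## III. CONTROL FORMULATION AND GIMBAL-LOCK ANALYSIS

### A. Controller and A Priori Bounds

For a gain $\Lambda=\Lambda^{\mathsf T}>0$, define
$$\tilde p=p-p_d,\qquad v=\dot p_d-\Lambda\tilde p,\qquad \nu_r=Pv,\qquad s=\dot{\tilde p}+\Lambda\tilde p,\qquad \sigma=\nu-\nu_r=Ps .$$
The regressor $W$ is defined by $Wa=M\dot\nu_r+D\nu_r+g$, as an identity in $a$. The control law is
$$f=W\hat a-P^{-\mathsf T}y,\qquad y=C_cx+D_cs,\qquad \dot x=A_cx+B_cs.\tag{4}$$
Here $D_c=D_c^{\mathsf T}\ge0$, the matrix $B_c$ has full column rank, and the SPR conditions
$$P_cA_c+A_c^{\mathsf T}P_c=-Q_c,\qquad P_cB_c=C_c^{\mathsf T}$$
hold for some symmetric $P_c,Q_c>0$. The estimate is generated by
$$\hat a=\hat a(b),\qquad \dot b=-E^{\mathsf T}W^{\mathsf T}\sigma,\tag{5}$$
where $E$ is a constant matrix.

**Definition 1.** The update law (5) is *admissible* for $a$ if $\hat a(b)-a=E\nabla U(b)$ for some smooth, radially unbounded function $U\ge0$.

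The gradient law of [1] has $E=\mathbf 1$, $\hat a=\Upsilon b$, and $U=\frac12\tilde a^{\mathsf T}\Upsilon^{-1}\tilde a$, where $\tilde a=\hat a-a$ and $\Upsilon=\Upsilon^{\mathsf T}>0$. Known parameters correspond to $\hat a=a$ with no state $b$. Since $U$ has a minimum, the range of an admissible estimate always contains $a$.

The closed loop has state $z=(p,\sigma,x,b)$ in the region $\mathcal Z=\{|\theta|<\pi/2\}$, with
$$\dot p=v+P^{-1}\sigma,\qquad M\dot\sigma+D\sigma=W\tilde a-P^{-\mathsf T}y.\tag{6}$$
The update law is assumed admissible from here on.

**Definition 2.** A solution *locks* if $h\to0$ in finite time. Tracking is *almost global* if, for every initial time $t_0\ge0$, the initial states that lock form a set of Lebesgue measure zero in $\mathcal Z$.

The terminology is justified by the following lemma.

**Lemma 1.** Solutions that start in a bounded subset of $\mathcal Z$, at any initial time, remain in a compact subset $\mathcal K$ of the closure of $\mathcal Z$. They satisfy $|\dot\theta|\le K$ and $\int s^{\mathsf T}D_cs\,dt\le K$. A solution that does not lock exists for all future time, has a bounded wrench, and satisfies $\tilde p\to0$ and $\dot{\tilde p}\to0$.

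*Proof.* The function $V=\frac12\sigma^{\mathsf T}M\sigma+\frac12x^{\mathsf T}P_cx+U(b)$ satisfies
$$\dot V=-\tfrac12x^{\mathsf T}Q_cx-s^{\mathsf T}D_cs .$$
This bounds $\sigma$, $x$, $b$, $\int|x|^2dt$, and $\int s^{\mathsf T}D_cs\,dt$. Let $B_c^+$ be a left inverse of $B_c$. The signal $d=\tilde p-B_c^+x$ obeys
$$\dot d=-\Lambda d-(\Lambda B_c^++B_c^+A_c)x,$$
so $\tilde p$ is bounded and square integrable. By (2), $\dot\theta=v_\theta+e_2^{\mathsf T}\sigma$, which is bounded. Hence $h$ has a limit at any finite terminal time, and the solution can be continued unless that limit is zero.

For a solution that exists for all future time, Barbalat's lemma gives $\theta-\theta_d\to0$. Thus $\inf_th>0$, and $s,W,f,\dot\sigma,\dot s,\dot x,\ddot x$ are bounded. Barbalat's lemma now gives $x\to0$ and then $\dot x\to0$. Therefore $B_cs\to0$ and $s\to0$. The equation $\dot{\tilde p}=-\Lambda\tilde p+s$ completes the proof. ∎

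### B. The Closed Loop Near Gimbal Lock

The following quantities are smooth, including at $h=0$:
$$\zeta=e^{\mathsf T}\sigma,\qquad \beta=n^{\mathsf T}C_cx,\qquad \mu=e^{\mathsf T}M^{-1}e>0,\qquad \kappa=n^{\mathsf T}C_cB_cn>0,$$
$$c=-v_\theta\sin\theta,\qquad w=\sin\theta\,(v_\theta+e_2^{\mathsf T}\sigma).$$
Note that $\dot h=-w$, so $w$ is the speed of approach to gimbal lock. Also,
$$s=R\sigma+s_\psi n,\qquad s_\psi=\zeta/h .\tag{7}$$
The derivative of the reference velocity in the direction $n$ is
$$u=\frac{\partial\nu_r}{\partial p}\,n=ce+hv_\psi\sin\theta\,e_2-P\Lambda n .\tag{8}$$
Let $\hat M$ be the mass matrix evaluated with $\hat a$, and define
$$\chi(t,p,b)=e^{\mathsf T}M^{-1}\hat M u .\tag{9}$$
The criterion consists of two conditions.

- **(C1)** The roll and yaw rows and columns of $D_c$ vanish.
- **(C2)** $\chi(t,p,b)\ge0$ for all $t\ge0$, all $b$, and all $p$ with $\theta=\pm\pi/2$.

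Condition (C1) holds exactly when $D_cn=0$ at both $\theta=\pi/2$ and $\theta=-\pi/2$. In that case $D_cn=0$ for every $\theta$.

**Lemma 2.** Under (C1), the extended state $Z=(t,z)$ satisfies
$$\dot Z=G_0+\frac\zeta hG_1+\frac\beta hG_2,\tag{10}$$
where the fields $G_i$ are smooth, including at $h=0$. The fields $G_1$ and $G_2$ are divergence-free and leave $t$ and $\theta$ unchanged. Moreover,
$$\begin{bmatrix}G_1\zeta&G_2\zeta\\G_1\beta&G_2\beta\end{bmatrix}=L:=\begin{bmatrix}\alpha&-\mu\\\kappa&0\end{bmatrix},\qquad \alpha=\chi+w+h(\Lambda n)_\psi .\tag{11}$$

*Proof.* By (7), $\dot\nu_r$ is a smooth term plus $u\zeta/h$. Hence $W=W_0+W_1\zeta/h$, where $W_0$ is smooth and $W_1(t,p)a=Mu$ identically in $a$. Since $D_cn=0$, the output $y=C_cx+D_cR\sigma$ is smooth and
$$P^{-\mathsf T}y=R^{\mathsf T}y+e\beta/h .$$
This gives (10), with the following components in the order $(t,p,\sigma,x,b)$:
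$$G_1=\big(0,\;n,\;M^{-1}(\hat M-M)u,\;B_cn,\;-E^{\mathsf T}W_1^{\mathsf T}\sigma\big),\qquad G_2=\big(0,0,-M^{-1}e,0,0\big).$$
No scalar component of either field depends on its own coordinate, so both divergences vanish.

The entries $-\mu$, $\kappa$, and $0$ in (11) are immediate. For the remaining entry, $\partial_\phi e=e_2$ gives
$$G_1\zeta=\chi-e^{\mathsf T}u+\sin\theta\,e_2^{\mathsf T}\sigma .$$
Substituting $e^{\mathsf T}u=c-h(\Lambda n)_\psi$ and $\sin\theta\,e_2^{\mathsf T}\sigma=w+c$ yields $\alpha$. ∎

Introduce a new time $\tau$ by $dt=h\,d\tau$, with derivatives denoted by primes. Set $\xi=(\zeta,\beta)$ and $Y=(h,\xi)$. Then (10) becomes the smooth system
$$Z'=hG_0+\zeta G_1+\beta G_2,\qquad h'=-wh,\qquad \xi'=L\xi+hG_0\xi.\tag{12}$$
Every point with $Y=0$ is an equilibrium, and $|Z'|\le K|Y|$ on compact sets. The quadratic form
$$\mathcal E(\xi)=\kappa\xi_1^2-\alpha\xi_1\xi_2+\mu\xi_2^2\quad\text{satisfies}\quad\nabla\mathcal E(\xi)^{\mathsf T}L\xi=\alpha\,\mathcal E(\xi),\tag{13}$$
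and it is positive definite when $\alpha^2<4\kappa\mu$.

### C. Avoidance and Capture

**Theorem 1.** Suppose that (C1) and (C2) hold. Fix a compact set $\mathcal B\subset\mathcal Z$ and times $0\le t_0<T$. The initial states in $\mathcal B$ for which $h\le\varepsilon$ at some time in $[t_0,T]$ have measure at most $K\varepsilon$, with $K$ independent of $\varepsilon$.

*Proof.* Use the measure $\operatorname{vol}=h\,dz$, whose attitude factor is the Haar measure. Let $\Phi_t$ be the flow from time $t_0$. Liouville's formula and Lemma 2 give
$$\frac d{dt}\log\Big(h\det\frac{\partial\Phi_t}{\partial z}\Big)=\operatorname{div}G_0+\frac{\alpha-w}h=\operatorname{div}G_0+(\Lambda n)_\psi+\frac\chi h .\tag{14}$$
Take $\mathcal K$ from Lemma 1. Since $\chi$ is smooth and is nonnegative at $h=0$, it satisfies $\chi\ge-Kh$ on $[t_0,T]\times\mathcal K$. The right side of (14) is therefore bounded below, so the flow shrinks volumes by at most a fixed factor.

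Let $\mathcal B_t$ be the set of states in $\mathcal B$ whose solution exists at time $t$ and has $h(t)<2\varepsilon$. The flow is injective, so
$$\operatorname{vol}(\mathcal B_t)\le K\operatorname{vol}\big(\mathcal K\cap\{h<2\varepsilon\}\big)\le K\varepsilon^2 .$$

It suffices to consider $2\varepsilon\le\min_{\mathcal B}h$. Let $\mathcal N$ be the set in the statement. Because $|\dot h|\le K$, each solution from $\mathcal N$ spends a time of at least $\varepsilon/K$ in $\{h<2\varepsilon\}$ during $[t_0,T]$. Fubini's theorem gives
$$\frac\varepsilon K\operatorname{vol}(\mathcal N)\le\int_{t_0}^T\operatorname{vol}(\mathcal B_t)\,dt\le K\varepsilon^2 .$$
On $\mathcal B$, the measure $\operatorname{vol}$ is comparable to Lebesgue measure. ∎

The next theorem treats feedthrough. Define
$$N=\mathbf 1-\frac{M^{-1}ee^{\mathsf T}}\mu,\qquad \bar w=\sin\theta\,(v_\theta+e_2^{\mathsf T}N\sigma).$$
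Thus $\bar w$ is the approach speed that remains after an impulsive torque along $e$ has removed $\zeta$.

**Theorem 2.** Suppose that $D_cn\ne0$ at $\theta=\theta_*$, where $\theta_*=\pm\pi/2$. For every bounded set $\mathcal B\subset\mathcal Z$ and every $w_0>0$, there is an $h_0>0$ with the following property. Any solution that starts in $\mathcal B$, at any time $t_0$, with $|\theta-\theta_*|<h_0$ and $\bar w\ge w_0$ locks within a time $4h(t_0)/w_0$.

*Proof.* Since $D_c\ge0$, the number $n^{\mathsf T}D_cn$ is positive at $\theta_*$. Since $|\dot\theta|\le K$, it stays above a positive constant on $[t_0,t_0+\Delta]$ when $h_0$ and $\Delta\le1$ are small. All estimates below refer to the part of this interval on which the solution exists. By (7),
$$s^{\mathsf T}D_cs\ge\tfrac12s_\psi^2\,n^{\mathsf T}D_cn-K .$$
Lemma 1 then gives $\int s_\psi^2\,dt\le K$, and hence $\int|s_\psi|\,dt\le K\sqrt\Delta$.

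The quantities $\dot p$, $W$, and $y$ are bounded by $K(1+|s_\psi|)$. The identity $NM^{-1}e=0$ removes the singular part of the feedback from (6), leaving
$$\frac d{dt}(N\sigma)=\dot N\sigma+NM^{-1}\big(W\tilde a-D\sigma-R^{\mathsf T}y\big).$$
It follows that $|\dot{\bar w}|\le K(1+|s_\psi|)$. Thus $\bar w\ge w_0/2$ throughout the interval if $\Delta$ is small.

Since $|w-\bar w|\le K|\zeta|=Kh|s_\psi|$,
$$\dot h\le-\tfrac12w_0+K|s_\psi|h .$$
Put $\Gamma(t)=K\int_{t_0}^t|s_\psi|\,dt$, and reduce $\Delta$ until $\exp\Gamma\le2$. Then
$$\frac d{dt}\big(h\exp(-\Gamma)\big)\le-\frac{w_0}4 .$$
Choose $h_0$ so that also $4h_0/w_0\le\Delta$. Then $h$ cannot remain positive for a time longer than $4h(t_0)/w_0$. ∎

The same proof covers a pure derivative gain $y=D_cs$ with $D_c>0$, for which square integrability of $s$ bounds $\tilde p$.

The captured states need not start near the singularity. Consider the payload model with known parameters, $p_d=0$, and $\Lambda=\lambda\mathbf 1$, and let $I_p,A_c,B_c,C_c$ and $D_c>0$ be diagonal. Pure pitch motion is then invariant and obeys a linear equation. Starting from the level attitude with $x=0$ and a large enough pitch rate, it reaches $\theta=\pi/2$ with $\bar w=\dot\theta>0$. By continuous dependence and Theorem 2, a full neighborhood of this initial state also locks. Small roll and yaw errors do not make the payload miss the singularity.

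**Theorem 3.** Suppose that (C1) holds and that $\chi(t_*,p_*,b_*)<0$ at a point with $h=0$. Then there is a nonempty open set of initial states at time $t_*$ whose solutions lock and whose wrench $f$ is unbounded before they do so.

*Proof.* Complete $(t_*,p_*,b_*)$ to an equilibrium $Z_*$ of (12) by taking $x=0$ and $\sigma$ parallel to $e_2$. The length and sign of $\sigma$ set $w$ freely. Choose $w=w_*$ slightly smaller than $-\chi$, so that at $Z_*$
$$w_*>0,\qquad -\min\{w_*,\sqrt{\kappa\mu}\}<\alpha<0 .$$

By (12), $Y'=\mathcal L(Z)Y$, where $\mathcal L$ is block triangular with diagonal blocks $-w$ and $L$. The matrix $\mathcal L(Z_*)$ is Hurwitz. A quadratic Lyapunov function for it gives, for some $\delta>0$,
$$|Y(\tau)|\le K\exp(-\delta\tau)|Y(0)|$$
as long as $Z$ remains in a small ball about $Z_*$. Since $|Z'|\le K|Y|$, solutions that start sufficiently close to $Z_*$ never leave the ball. If $h(0)>0$, then $h$ stays positive, tends to zero, and has $\int_0^\infty h\,d\tau<\infty$. These solutions lock.

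To estimate the wrench, let $\varrho=\sqrt{\mathcal E(\xi)}/h$. In a sufficiently small ball, (12) and (13) give
$$\varrho'\ge\Big(\frac\alpha2+w-K|Y|\Big)\varrho-K\ge\frac{w_*}4\varrho-K .$$
Hence $\varrho\to\infty$ on the nonempty open subset where $\varrho(0)>4K/w_*$. On this subset,
$$\zeta\beta'-\beta\zeta'=\mathcal E(\xi)+O(h|\xi|)$$
is eventually at least a positive multiple of $|\xi|^2$. The vector $\xi$ therefore keeps rotating, and $\zeta=0$ at a sequence of times $\tau_j\to\infty$. At those times $W=W_0$ is bounded and $|\beta|/h=\varrho/\sqrt\mu$. Thus $f=W_0\hat a-R^{\mathsf T}y-e\beta/h$ is unbounded. ∎

**Theorem 4.** For the plant (3) and the controller (4), (5), tracking is almost global if and only if (C1) and (C2) hold. If either condition fails, a nonempty open set of initial states locks at some initial time.

*Proof.* Under both conditions, let $\varepsilon\to0$ in Theorem 1, and exhaust $\mathcal Z$ and the time axis by countably many compact sets. If (C1) fails, Theorem 2 supplies an open set that locks. If (C1) holds and (C2) fails, Theorem 3 does so. ∎

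The measure in Theorem 4 includes the controller state. By Fubini's theorem, almost every initialization of the controller gives tracking from almost every payload state. No such claim is made for one prescribed initialization. Since roll and yaw are real variables, the theorem also does not exclude unwinding [19].

### D. Consequences for a Rigid-Body Payload

**Corollary 1.** For the payload model with $\Lambda=\lambda\mathbf 1$, tracking is almost global if and only if (C1) holds,
$$|\dot\theta_d+\lambda\theta_d|\le\lambda\pi/2\quad\text{for all }t\ge0,\tag{15}$$
and every inertia estimate $\hat I_p$ in the range of the update law satisfies
$$e^{\mathsf T}I_p^{-1}\hat I_pe\ge0\quad\text{for every unit vector }e\perp e_1.\tag{16}$$

*Proof.* At $\theta=\pm\pi/2$, equation (8) reduces to $u=ce$, so
$$\chi=c\,e^{\mathsf T}I_p^{-1}\hat I_pe,\qquad c=\lambda\pi/2\mp(\dot\theta_d+\lambda\theta_d).$$
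Conditions (15) and (16) clearly imply (C2). Conversely, taking $\hat a=a$ in (C2) gives (15). At each time, at least one of the two values of $c$ is positive. Varying $\phi$ at that singularity gives (16). ∎

Condition (15) holds for every sufficiently large $\lambda$. With known parameters, (16) is automatic, and a strictly proper SPR controller with such a gain tracks almost globally. The gradient law never does, because its range contains $\hat I_p=-I_p$.

If the body axes are known to be principal axes, no prior bounds on the moments are needed. Let $E$ select $(m_p,I_{11},I_{22},I_{33})$, and for $\gamma>0$ take
$$\hat m_p=\gamma b_0,\qquad \hat I_p=\operatorname{diag}(\exp b_1,\exp b_2,\exp b_3).\tag{17}$$
Up to a constant, this law has $U=\frac\gamma2b_0^2-m_pb_0+\sum_i(\exp b_i-I_{ii}b_i)$. It is admissible and satisfies (16). When the axes are unknown, there is a sharp limit.

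**Corollary 2.** Consider the payload model with $\Lambda=\lambda\mathbf 1$, and assume (C1) and (15). Let $0<j_1<j_2$. There is a single law of the form (5) that is admissible and gives almost-global tracking for every payload with principal moments in $(j_1,j_2)$ if and only if
$$j_2/j_1\le3+2\sqrt2 .$$

*Proof.* Suppose the inequality holds. Take $E=\mathbf 1$ and $j_\pm=(j_2\pm j_1)/2$. Identify $b\in\mathbb R^7$ with a scalar $b_0$ and a symmetric matrix $X$ through the identity $a^{\mathsf T}b=m_pb_0+\operatorname{tr}(I_pX)$, required for all $a$. Define
$$\hat m_p=\gamma b_0,\qquad \hat I_p=j_+\mathbf 1+j_-X(\mathbf 1+X^2)^{-1/2}.\tag{18}$$
Then $\hat a-a=\nabla U$, where, up to a constant,
$$U=\tfrac\gamma2b_0^2-m_pb_0+\operatorname{tr}\big[j_-(\mathbf 1+X^2)^{1/2}+(j_+\mathbf 1-I_p)X\big].$$
This function is radially unbounded because $\|j_+\mathbf 1-I_p\|<j_-$. Both $I_p^{-1}$ and $\hat I_p$ have condition number below $j_2/j_1$. By (1), both $I_p^{-1}e$ and $\hat I_pe$ make an angle of at most $\pi/4$ with $e$. Their inner product is nonnegative, which is (16).

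Now suppose the inequality fails. Choose $j_1<j_1'<j_2'<j_2$ with $j_2'/j_1'>3+2\sqrt2$. Consider inertias with principal moment $j_2'$ about $e_1$ and moments $j_1',j_2'$ in the orthogonal plane. They satisfy the triangle inequalities and so are physically realizable. Fix $e$ in that plane. By (1), the principal axes of two such inertias $I_p$ and $I_p'$ can be oriented so that $I_p^{-1}e$ and $I_p'e$ are turned from $e$ by more than $\pi/4$ in opposite senses. Then $e^{\mathsf T}I_p^{-1}I_p'e<0$. A law that is admissible for $I_p'$ has $I_p'$ in its range, so it violates (16) for the payload $I_p$. ∎

### E. Other Attitude Parameterizations

Three of the other choices in [1] behave more simply. Let $\Lambda=\lambda\mathbf 1$. The function $V$ bounds $\sigma$ for every parameterization.

For the quaternion, let $\varrho$ be the scalar part of the error. For the direction cosine matrix, let $\varrho$ be the cosine of the error angle. In both cases the attitude part $\tilde q$ of $\tilde p$ satisfies $|\tilde q|^2=1-\varrho^2$. The matrices $P$ in [1] give $|\tilde q^{\mathsf T}(\dot{\tilde q}+\lambda\tilde q)|\le|\varrho||\sigma|$, and hence
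$$\frac d{dt}\varrho^2\ge2\lambda(1-\varrho^2)-2|\varrho||\sigma| .$$
The right side is positive for small $|\varrho|$. A solution that starts with $\varrho>0$ therefore stays away from the singularity $\varrho=0$.

For modified Rodrigues parameters, $P$ is invertible at every finite coordinate value, and the proof of Lemma 1 bounds the coordinates. Feedthrough and adaptation thus cannot produce a singularity in any of these three cases.

## IV. CDPR EXAMPLE

The rigid-cable example in [1] uses $I_p=\operatorname{diag}(15.8,5.2,14.7)$ g·m², $\Lambda=10\cdot\mathbf 1$, and $\Upsilon=5\cdot\mathbf 1$. The feedback is the low-pass filter $K_d\,\omega_c/(s+\omega_c)$, with one gain for translation and one for attitude. The desired pitch is $(\pi/9)\cos(0.4\pi t-\pi/4)$, so
$$|\dot\theta_d+\lambda\theta_d|<3.6<5\pi .$$
Conditions (C1) and (15) hold, and only (16) fails. Replacing the update law by (17), or by (18) with $j_1=4$ and $j_2=20$ g·m², gives almost-global tracking for the payload model.

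Theorem 3 lets the initial estimate be chosen unfavorably, whereas [1] starts the inertia estimate at zero. The next theorem shows that this initialization does not remove the problem.

**Theorem 5.** Consider the payload model with diagonal $I_p$ and $I_{22}\ne I_{33}$. Use the gradient law with $\Upsilon=\gamma\mathbf 1$, and let $\Lambda=\lambda\mathbf 1$, $D_c=0$, and $C_cB_c=\operatorname{diag}(k_v\mathbf 1,k_\omega\mathbf 1)$. Assume $\dot\theta_d(0)+\lambda\theta_d(0)\ne\lambda\pi/2$. Initialize the controller at $t=0$ with $x=0$, $\hat I_p=0$, and any mass estimate. Then a nonempty open set of initial poses and velocities locks.

*Proof.* Let $Z_*$ have $t=0$, the given controller state, $(\phi,\theta,\psi)=(\pi/4,\pi/2,0)$, and $\omega=\Omega e_1$, with $\Omega$ to be chosen. The translational state is arbitrary. At $Z_*$, one has $Y=0$, $w=\chi=\alpha=0$, and $c\ne0$.

*Step 1: the drift near $Z_*$.* Both $L$ and $L+w\mathbf 1$ are invertible near $Z_*$. Define
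$$\bar k=-(L+w\mathbf 1)^{-1}G_0\xi,\qquad \bar G=G_0+\bar k_1G_1+\bar k_2G_2,\qquad \eta=\xi-h\bar k .$$
Then $\bar G\xi=-w\bar k$, and (12) becomes
$$Z'=h\bar G+\eta_1G_1+\eta_2G_2,\qquad \eta'=L\eta+O(|Y|^2).\tag{19}$$
For a smooth function $F$, the derivative of $F-(G_1F,G_2F)L^{-1}\eta$ is $h\bar GF+O(|Y|^2)$. Consequently,
$$F(\tau)-F(0)=\int_0^\tau h\,\bar GF\,d\tau+O\Big(\sup|Y|+\int_0^\tau|Y|^2d\tau\Big).\tag{20}$$

*Step 2: the choice of $\Omega$.* The field $\bar G$ is the closed-loop field with $\zeta/h$ and $\beta/h$ replaced by $\bar k_1$ and $\bar k_2$. In this step only, dots denote derivatives along $\bar G$ at $Z_*$. Thus $\dot\theta=\dot h=\dot\zeta=\dot\beta=0$.

Since $x=0$, the equation $\dot\beta=0$ reads $k_\omega(s_\phi+s_\psi)=0$. Together with $s_\phi-s_\psi=e_1^{\mathsf T}\sigma=\Omega-v_\phi+v_\psi$, it gives
$$\dot\phi=\tfrac12(\Omega+v_\phi+v_\psi).$$
Since $\hat I_p=0$, $y=0$, and $\omega$ lies along a principal axis, $I_p\dot\omega=-\bar k_2e$. Differentiating $\zeta=e^{\mathsf T}\omega-hv_\psi$ gives $0=-\mu\bar k_2$. Hence $\dot\omega=0$, and $w=\sin\theta\,e_2^{\mathsf T}\omega$ has $\dot w=0$.

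Let $\omega_r$ be the angular part of $\nu_r$. The components of the angular part of $\sigma$ and of $\dot\omega_r$ orthogonal to $e_1$ are, respectively,
$$ce_2\qquad\text{and}\qquad\dot v_\theta e_2+c\dot\phi\,e .$$
Here $\dot v_\theta=\ddot\theta_d+\lambda\dot\theta_d$ does not depend on $\Omega$. The term $\omega_r^\times I_p\omega$ does not involve $I_{22},I_{33},I_{23}$ when $\omega=\Omega e_1$. At $\phi=\pi/4$, the update law therefore gives
$$\dot{\hat I}_{22}=-\tfrac{\gamma c}2(\dot v_\theta+c\dot\phi),\qquad \dot{\hat I}_{33}=-\tfrac{\gamma c}2(\dot v_\theta-c\dot\phi),\qquad \dot{\hat I}_{23}=\gamma c\,\dot v_\theta .$$
It follows that
$$\dot\alpha=\dot\chi=c\,e^{\mathsf T}I_p^{-1}\dot{\hat I}_pe=\frac{\gamma c^2}4\left(\frac{\dot v_\theta-c\dot\phi}{I_{22}}+\frac{\dot v_\theta+c\dot\phi}{I_{33}}\right).\tag{21}$$
This is a nonconstant affine function of $\Omega$. Fix $\Omega$ so that $\dot\alpha=-\gamma_0<0$.

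*Step 3: capture.* For small $\varepsilon>0$, consider states at $t=0$ that have the given controller state, lie within $2\varepsilon$ of $Z_*$, and satisfy
$$|w-\varepsilon|<\varepsilon^2,\qquad |h-3\varepsilon^2/\gamma_0|<\varepsilon^3,\qquad |\zeta|<\varepsilon^2 .$$
They form a nonempty open set of poses and velocities. Initially $\beta=\chi=0$, so $\alpha=\varepsilon+O(\varepsilon^2)$ and $|\eta|=O(\varepsilon^2)$.

Work on the largest $\tau$-interval on which
$$|Y|\le\varepsilon^{3/2},\qquad \int_0^\tau|Y|\,d\tau\le\varepsilon^{1/2},\qquad t=\int_0^\tau h\,d\tau\le4\varepsilon/\gamma_0 .\tag{22}$$
There $|Z-Z_*|=O(\varepsilon^{1/2})$ and $\int|Y|^2d\tau\le\varepsilon^2$. Equation (20) and Step 2 give
$$w=\varepsilon+O(\varepsilon^{3/2}),\qquad \alpha=\varepsilon-\gamma_0t+O(\varepsilon^{3/2}).$$
Integrating $dh/dt=-w$ yields
$$\gamma_0t=3\varepsilon-\gamma_0h/\varepsilon+O(\varepsilon^{3/2}).$$
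Hence the third bound in (22) is strict, and $\alpha\le-\varepsilon+\gamma_0h/\varepsilon$. Therefore
$$\int_{\tau_1}^{\tau_2}\alpha\,d\tau\le-\varepsilon(\tau_2-\tau_1)+4\qquad\text{for }\tau_1\le\tau_2 .$$
By (13) and (19), the upper derivative of $\sqrt{\mathcal E(\eta)}$ is at most $\frac\alpha2\sqrt{\mathcal E(\eta)}+K|Y|^2$. Thus
$$|\eta(\tau)|\le K\varepsilon^2\exp(-\varepsilon\tau/2)+K\int_0^\tau\exp\big(-\varepsilon(\tau-\tau_1)/2\big)|Y(\tau_1)|^2d\tau_1 .$$
This gives $|\eta|=O(\varepsilon^2)$ and $\int|\eta|\,d\tau=O(\varepsilon)$. The same two estimates hold for $h$, and hence for $|Y|$.

All bounds in (22) are therefore strict for small $\varepsilon$, so they hold for every $\tau\ge0$. Since $h'\le-\varepsilon h/2$, the solution locks by the time $t=4\varepsilon/\gamma_0$. ∎

Theorem 5 also holds with the factorization $\omega^\times I_p$ printed in [1], since its proof does not use $V$. That choice changes only $G_0$, and it replaces $\dot\phi$ by $\dot\phi+\Omega$ in (21), which remains nonconstant in $\Omega$.

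The states constructed in the proof lie near gimbal lock, far from the motions simulated in [1]. They show that the bound on $P^{-1}$ used in that paper's convergence proof can fail on a set of positive measure.

## V. CONCLUSION

For a rigid, fully actuated model, an exact criterion was obtained for the Euler-angle controller of [1] to avoid gimbal lock from almost every initial state. For a rigid-body payload with a scalar error gain, there are exactly three obstructions: roll or yaw feedthrough, a violation of the pitch bound (15), and an inertia estimate that violates (16). The first two can be removed by the choice of filter and gain. The third can be removed when the body axes are known to be principal, or when the prior inertia bounds have ratio at most $3+2\sqrt2$. That ratio is optimal within the class (5).

The rotation vector, whose Jacobian loses two ranks at its singularity, is not covered. Tension limits and cable flexibility also remain to be treated.
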